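# When Does Trimming a Sparse Directed Network Bias the Homophily Estimate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directed network models with sender effects, receiver effects and covariates are often fitted to a subnetwork chosen after looking at the data. We ask which choices leave the maximum likelihood estimator of the homophily parameter valid. With bounded covariates and arbitrary degree parameters, the usual Wald intervals remain asymptotically correct after any deletion of nodes according to their degrees, provided that the retained network has $m\to\infty$ edges, degrees at most $m^{1/5}$ and nondegenerate covariates. Under a further branching condition, they are also correct on the largest strongly connected component. For a class of models with bounded expected degrees, we classify all nontrivial rules that keep an edge according to the shape of a neighbourhood of fixed radius. Such a rule gives a consistent estimator throughout the class if and only if it tests the two sides of the edge separately. Every other rule gives an inconsistent estimator in almost every block model with sufficiently many blocks. Selecting the largest weakly connected component can even reverse the sign of the estimate.

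## 1 Introduction

Network data are seldom analysed in the form in which they were collected. Poorly connected nodes are dropped, small components are discarded, and a model is fitted to what remains. Since these decisions depend on the edges, they amount to selection on the response.

A concrete example is the model of Yan, Jiang, Fienberg and Leng (2019). The edges $a_{ij}$, $i\ne j$, of a directed network $A$ on $n$ nodes are independent, with

$$
P(a_{ij}=1)=\frac{e^{\eta_{ij}}}{1+e^{\eta_{ij}}},\qquad \eta_{ij}=\alpha_i+\beta_j+Z_{ij}^\top\gamma. \tag{1}
$$

The parameters $\alpha_i$ and $\beta_j$ describe degree heterogeneity, and $\gamma$ describes homophily. The maximum likelihood estimator (MLE) does not exist when a degree is zero. For this reason the authors remove 8 of the 71 nodes of a lawyers' network. They also reduce a Sina Weibo network from 4077 nodes to its largest strongly connected component, which has 2242. Their theory concerns an unselected network with expected degrees of order at least $n^{11/12}$, where such deletions would hardly ever occur.

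This paper asks which selection rules can be ignored when estimating $\gamma$ in a sparse network. The answer rests on a simple distinction. An edge $i\to j$ lies in the giant strong component when $i$ can be reached from far away *and* $j$ can reach far away. In a sparse network these events are nearly independent, so the chance of keeping the edge is a function of $i$ times a function of $j$. The degree parameters absorb both factors. The same edge lies in the giant weak component when the side of $i$ *or* the side of $j$ is large. This chance does not factorize, and the discrepancy can be mistaken for a covariate effect.

We turn this observation into three results.

1. Under conditions on the observed degrees and covariates alone, the ordinary MLE and its ordinary standard errors are valid after degree-based trimming and on the largest strong component (Theorems 1 and 2).
2. In the bounded-degree models of Section 3.2, factorization is necessary as well as sufficient for a local rule to preserve consistency in every model (Theorem 3).
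3. In the supercritical case of those models, we compute the information left in the strong component and the limit of the estimator on the weak component (Theorem 4).

### 1.1 Literature review

The asymptotic theory of (1) and related models is due to Fernández-Val and Weidner (2016), Graham (2017) and Yan et al. (2019), among others. Jochmans (2018) eliminates the degree parameters by conditioning on quadruples of nodes. These results concern networks that were not selected by their edges.

The closest work regards trimming as a defect to be avoided. Stein and Leng (2023) compare the deletions of Yan et al. (2019) to biased sampling and use a penalized estimator instead. As we recall it, an earlier version of their paper also computes the bias of estimated edge probabilities on the giant component of Erdős–Rényi and block models. Yan, Li and Zhang (2026) argue that repeated trimming causes selection bias, and propose another penalty. We know of no earlier limit theorem for the homophily estimator on the strong component, and no classification of the rules that bias it.

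Ignorability in the sense of Handcock and Gile (2010) is a different notion, since it concerns a likelihood that integrates over the unobserved dyads. The mechanism here is nearer to the absorption of case-control sampling by the intercept of a logistic regression (Prentice and Pyke, 1979).

Several of our tools are borrowed. Conditioning a core on its degrees goes back to Pittel, Spencer and Wormald (1996). Pittel and Poole (2016) compare the core with the giant strong component in the homogeneous digraph, and our exploration follows Karp (1990) and Cooper and Frieze (2004). We use switchings (McKay, 1984), contraction of matrix scaling (Franklin and Lorenz, 1989), and permanent bounds as in Barvinok et al. (2010). Our central limit theorem for networks with given degrees is only a tool. Related limit theorems for weighted permutations and contingency tables appear in Harchaoui, Liu and Pal (2024) and Duan, Lyu and Powell (2026).

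Section 2 defines the estimator, Section 3 states the theorems, and Section 4 gives examples. Section 5 discusses limitations. The proofs are in the appendix.

## 2 Maximum Likelihood Estimation

We identify a network with its edge set and write $A[S]$ for the subnetwork induced by a node set $S$. A function of the form $(u\oplus v)(x,y)=u(x)+v(y)$ is called *additive*. The true value $\gamma^*\in\mathbb R^p$ and the dimension $p$ are fixed. The $Z_{ij}$ are nonrandom and bounded uniformly in $n$. For convenience, $Z_{ii}$ is given any value obeying the same bound.

Let $G\subseteq A$ be the retained network. Denote its number of edges by $m$, its out- and in-degrees by $d_i$ and $b_j$, and its largest in- or out-degree by $\Delta$. An analyst who ignores the selection uses the profile log-likelihood

$$
\ell_G^c(\gamma)=\sup_{\alpha,\beta}\sum_{i\neq j:\ d_ib_j>0}\Big[\mathbf 1\{(i,j)\in G\}\,\eta_{ij}-\log(1+e^{\eta_{ij}})\Big].
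$$

Omitting the pairs with $d_ib_j=0$ amounts to setting the corresponding degree parameters to $-\infty$. On a strong component, $\ell_G^c$ is exactly the profile log-likelihood of (1). Let $\hat\gamma$ be its maximizer over $\mathbb R^p$, and let $\hat I=-\nabla^2\ell^c_G(\hat\gamma)$. No bias correction is applied.

We say that *Wald inference is valid on $G$* if $\hat\gamma$ exists and is unique with probability tending to one, and

$$
\hat I^{1/2}(\hat\gamma-\gamma^*)\xrightarrow{d}N(0,I_p).
$$

We call $G$ *regular* if $m\to\infty$ in probability and, for some constant $c_0>0$, with probability tending to one,

$$
\Delta\le m^{1/5},\qquad \min_{|\lambda|=1}\ \min_{u,v}\ \sum_{i,j}d_ib_j(\lambda^\top Z_{ij}-u_i-v_j)^2\ge c_0m^2. \tag{2}
$$

The second condition says that the covariates are not nearly additive on the retained nodes. Both conditions involve only observed quantities.

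## 3 Theoretical Properties

### 3.1 Selection by degrees and by strong connectivity

A rule $A\mapsto S(A)$ for selecting nodes is *degree-stable* if $S(A')=S(A)$ whenever $A'$ has the same in- and out-degrees as $A$ and agrees with $A$ outside $S(A)\times S(A)$.

Consider any procedure that deletes nodes in rounds, deciding each round from the covariates and the degree sequences seen so far. It is degree-stable: edges within $S(A)$ survive every round, so by induction $A$ and $A'$ show the same degrees in every round. Examples are the removal of zero-degree nodes, the removal of hubs, and the extraction of $k$-cores. By *the core* we mean what remains when nodes of zero in- or out-degree are deleted repeatedly.

Write $Y(G)=\sum_{(i,j)\in G}Z_{ij}$. For a given bi-degree sequence, let $Q_\gamma$ be the law proportional to $\exp\{\gamma^\top Y(G)\}$ on the simple loopless digraphs with those degrees.

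**Lemma 1.** *Let $S$ be degree-stable. Given $S$, the edges outside $S\times S$ and the degrees of $A[S]$, the network $A[S]$ has law $Q_{\gamma^*}$.*

Indeed, the conditioning event consists exactly of the networks obtained by rewiring $A[S]$ with its degrees fixed. On this event the likelihood of (1) is proportional to $\exp\{\gamma^{*\top}Y(A[S])\}$.

The estimator $\hat\gamma$ does not maximize this conditional likelihood. The main idea of the first theorem is to show that its score is nevertheless centred and normal under $Q_{\gamma^*}$, for every degree sequence satisfying (2).

**Theorem 1.** *Let the $\alpha_i$ and $\beta_j$ be arbitrary. Suppose that $S$ is degree-stable and $G=A[S]$ is regular. Then Wald inference is valid on $G$, and on any random subnetwork of $G$ that omits $o_p(\sqrt m)$ of its edges.*

The largest strong component is not degree-stable, because rewiring can split it. We therefore compare it with a degree-stable selection that contains it.

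**Theorem 2.** *In addition to the assumptions of Theorem 1, suppose that the following hold with probability tending to one:*

- *every node of $S$ has positive in- and out-degree in $G$;*
- *at least $m^{6/7}$ nodes have out-degree at least two in $G$;*
- *at least $m^{6/7}$ nodes have in-degree at least two in $G$.*

*Then the largest strong component of $G$ omits $o_p(\sqrt m)$ edges of $G$, and Wald inference is valid on it.*

**Remark 1.** Every strong component of $A$ with more than one node is a strong component of the core. Taking $G$ to be the core therefore covers the largest strong component of $A$. One may also delete hubs first and then take the core.

### 3.2 Characterization of the harmless local rules

To compare general rules we use the following models.

**Condition B.** The nodes have types $X_i$ in a compact metric space $\mathcal X$, and the empirical distribution of the types converges weakly to a measure $\omega$ of full support. For continuous functions $\alpha,\beta,g$,

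$$
\alpha_i=\alpha(X_i)-\log n,\qquad \beta_j=\beta(X_j),\qquad Z_{ij}=g(X_i,X_j).
$$

No function $\lambda^\top g$ with $\lambda\ne0$ is additive.

The types may have unobserved coordinates, and the estimator still fits free parameters for every node. The edge probabilities are asymptotic to $\kappa(X_i,X_j)/n$, where $\kappa=\exp(\alpha\oplus\beta+g^\top\gamma^*)$.

The *$R$-block model* has $\mathcal X=\{1,\dots,R\}$, with $g$ consisting of the indicators $\mathbf 1\{x=a,y=b\}$ for $2\le a,b\le R$. Its kernel $\kappa$ can be any positive matrix.

A *local rule* of radius $k$ decides whether to keep an edge $i\to j$ from the unlabelled directed network within undirected distance $k$ of that edge. When this neighbourhood is a tree, deleting the edge leaves two rooted trees with oriented edges, $T$ at $i$ and $T'$ at $j$. Each has depth at most $k$. Write $\phi(T,T')\in\{0,1\}$ for the decision. A rule that selects nodes by their neighbourhoods and takes the induced subnetwork is a special case.

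We call the rule *nontrivial* if $\phi\not\equiv0$, and *rectangular* if

$$
\phi(T,T')=\phi_1(T)\,\phi_2(T')
$$

for some $\{0,1\}$-valued functions $\phi_1,\phi_2$.

**Theorem 3.** *Consider a nontrivial local rule.*

*(a) If it is rectangular, then $\hat\gamma\xrightarrow{p}\gamma^*$ in every model satisfying Condition B.*

*(b) If it is not rectangular, there is an $R_0$ such that, for every $R\ge R_0$ and Lebesgue-almost every $(\omega,\kappa)$ in the $R$-block model, $\hat\gamma$ converges in probability to a limit different from $\gamma^*$.*

For (b), we build a block model in which four prescribed types grow copies of four prescribed trees. A violation of rectangularity then survives averaging over the random neighbourhoods.

To describe the limits, let $T_x$ be the branching tree with a root of type $x$ in which a node of type $x$ has Poisson processes of out-children and in-children, with intensities $\kappa(x,y)\omega(dy)$ and $\kappa(y,x)\omega(dy)$. Let $\rho^+(x)$ and $\rho^-(x)$ be the probabilities of an infinite directed path out of the root and into the root, respectively. Let $q(x)$ be the probability that $T_x$ is finite.

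For a positive continuous function $r$ on $\mathcal X^2$, let $\gamma_r$ be the maximizer of

$$
L_r(\gamma)=\sup_{u,v}\iint\big(r\kappa\,\eta-e^{\eta}\big)\,d\omega\,d\omega,\qquad \eta=u\oplus v+g^\top\gamma,
$$

where $u,v$ are continuous. Lemma 6 shows that it exists and is unique. The integrand is maximized pointwise by $\eta=\log(r\kappa)$. Hence

$$
\log r-g^\top\delta\ \text{ additive}\quad\Longrightarrow\quad\gamma_r=\gamma^*+\delta. \tag{3}
$$

**Theorem 4.** *Assume Condition B, and suppose that the integral operator with kernel $\kappa$ on $L^2(\omega)$ has spectral radius greater than one.*

*(a) Wald inference is valid on the largest strong component of $A$. Moreover $\hat I/n\xrightarrow{p}\mathcal I$, where*

$$
\lambda^\top\mathcal I\lambda=\min_{u,v}\iint(\lambda^\top g-u\oplus v)^2\,\rho^-(x)\kappa(x,y)\rho^+(y)\,\omega(dx)\,\omega(dy).
$$

*(b) On the largest weak component of $A$, $\hat\gamma\xrightarrow{p}\gamma_r$ with $r(x,y)=1-q(x)q(y)$.*

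**Remark 2.** Without selection, the formula for the information has $\rho^\pm$ replaced by one. Part (a) thus quantifies the precision lost by passing to the strong component.

## 4 Examples

*Local rules.* Deleting every node adjacent to a hub is rectangular, where a hub is a node of total degree at least a fixed $D\ge2$. An edge survives exactly when neither endpoint is a hub and neither has another neighbour that is a hub.

Keeping only the hubs and their neighbours is not rectangular. This rule keeps an edge from a hub to a leaf and an edge from a leaf to a hub, but not an edge between two leaves. For the same reason, discarding the weak components with fewer than $k\ge3$ nodes is not rectangular.

*Two groups.* Let $\mathcal X=\{1,2\}$ and $g(x,y)=\mathbf 1\{x=y\}$. By Theorem 4(b) and (3), the asymptotic bias on the largest weak component is

$$
\gamma_r-\gamma^*=\frac12\log\frac{(1-q_1^2)(1-q_2^2)}{(1-q_1q_2)^2}.
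$$

The denominator exceeds the numerator by $(q_1-q_2)^2$, so homophily is understated whenever $q_1\neq q_2$.

The bias is unbounded. Fix $\gamma^*$, make group 1 supercritical on its own, and let $\alpha(2),\beta(2)\to-\infty$. Then $q_2\to1$ while $q_1$ stays away from one, so $\gamma_r\to-\infty$. Any level of homophily can therefore be reported as heterophily, while the strong component of the same network gives valid intervals.

*A distance covariate.* Let $\mathcal X=[0,1]$, $g(x,y)=|x-y|$ and $\gamma^*=0$. Take $\alpha=\beta$ nonconstant and the model supercritical. Then $q=\exp(-ce^{\alpha})$ for some $c>0$.

Let $w$ be the probability measure proportional to $e^\alpha\omega$, and put $\bar q=\int q\,dw$ and $\xi=(q-\bar q)w$. On the weak component, the limiting law of the endpoint types of an edge is $(1-q\otimes q)\,w\otimes w/(1-\bar q^2)$. It differs from the product of its marginals by $-\xi\otimes\xi/(1-\bar q^2)^2$. Hence $L_r'(0)$ is a positive multiple of

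$$
-\iint|x-y|\,\xi(dx)\,\xi(dy)=2\int_0^1\xi([0,z])^2\,dz>0 .
$$

Thus $\gamma_r>0$: the fit reports a preference for dissimilar partners when there is none.

## 5 Discussion

Under the conditions above, the two kinds of trimming used by Yan et al. (2019) do not invalidate inference on $\gamma$. We make no such claim for the degree parameters, or for fitted edge probabilities, which absorb the selection.

The bound on $\Delta$ in (2) excludes dense networks and very large hubs. Our results therefore do not by themselves certify the two published data analyses. The exponents $1/5$ and $6/7$ are not claimed to be optimal, and the strong component in the critical window is not covered.

Theorem 3 concerns consistency only. It remains to determine which rectangular rules also preserve the usual standard errors. Theorem 1 gives degree-stability as a sufficient condition.

## 6 Appendix: Proofs for theorems

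Constants $c,C>0$ may change from line to line. In Sections 6.1–6.4 they depend only on $p$, $c_0$, the bound on the covariates, and a compact set containing the values of $\gamma$ considered. We write $\operatorname{osc}f=\sup f-\inf f$.

### 6.1 The profile likelihood

**Lemma 2.** *Let $\mu,\nu$ be probability measures on a compact metric space, possibly finite. Let $W$ be continuous with $|\log W|\le B$. There is a unique continuous $K=We^{u\oplus v}$ such that*

$$
\int K(x,y)\,\nu(dy)=1\ \text{ for all }x,\qquad\int K(x,y)\,\mu(dx)=1\ \text{ for all }y .
$$

*If the corresponding integrals of $W$ all lie in $[e^{-\epsilon},e^{\epsilon}]$, then $|\log(K/W)|\le C_B\epsilon$. In particular, $K$ is bounded above and below in terms of $B$.*

*Proof.* Put $F_1(v)=-\log\int We^v\,d\nu$ and $F_2(u)=-\log\int We^u\,d\mu$. The derivative of either map is minus a Markov kernel whose rows have density ratios at most $e^{4B}$. Both maps therefore contract the oscillation seminorm by $\tau=1-e^{-4B}$.

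Consequently $F_2(F_1(v))=v+a$ for some constant $a$ and some $v$, which is unique up to constants. With $u=F_1(v)$, both $We^{u\oplus v}$ and $We^{u\oplus(v+a)}$ have total mass one, so $a=0$.

Under the last hypothesis, $\operatorname{osc}u\le\tau\operatorname{osc}v+2\epsilon$, and the same holds with $u,v$ exchanged. Both oscillations are thus $O(\epsilon)$, and the row equations give $u\oplus v=O(\epsilon)$. ∎

Apply the lemma on $\{1,\dots,n\}$ with $\mu_i=d_i/m$, $\nu_j=b_j/m$ and $W_{ij}=e^{Z_{ij}^\top\gamma}$. Call the result $K=K_\gamma$, and put

$$
\pi=K\,\mu\otimes\nu,\qquad M(\gamma)=\pi(Z),\qquad h=\nabla_\gamma\log K .
$$

The kernel is smooth in $\gamma$ by the implicit function theorem. Lemma 2, applied to $K_\gamma e^{Z^\top(\gamma'-\gamma)}$, shows that $\log K_\gamma$ is Lipschitz in $\gamma$. So $h$ is bounded. The function $h-Z$ is additive, and differentiating the constraints gives

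$$
\sum_j\nu_jK_{ij}h_{ij}=0,\qquad\sum_i\mu_iK_{ij}h_{ij}=0. \tag{4}
$$

It follows that $J:=\nabla M=\pi(hh^\top)$ satisfies

$$
\lambda^\top J\lambda=\min_{u,v}\pi\{(\lambda^\top Z-u\oplus v)^2\}.
$$

Hence $J$ is Lipschitz in $\gamma$, and $J\succeq cI_p$ under (2).

**Lemma 3.** *If $\Delta^2/m\to0$, the supremum defining $\ell_G^c(\gamma)$ is eventually attained, and*

$$
\nabla\ell_G^c=Y(G)-mM+O(\Delta^2),\qquad-\nabla^2\ell_G^c=mJ+O(\Delta^2).
$$

*Deleting $k=o(m)$ edges changes each of $Y$, $mM$ and $mJ$ by $O(k)$.*

*Proof.* Consider only rows and columns of positive degree. Let $\epsilon=\Delta^2/m$ and $w_{ij}=d_ib_jK_{ij}/m=O(\epsilon)$. We seek fitted odds of the form $w_{ij}e^{u_i+v_j}$. Let $F_1,F_2$ be the maps above for $W=K$, so that $F_1(0)=F_2(0)=0$.

For bounded $u,v$, the fitted out-degree of $i$ is

$$
d_i\,e^{u_i-F_1(v)_i}\{1+O(\epsilon)\}.
$$

The omitted diagonal term is included in the error, since $\nu_i\le\epsilon$. The fitted degree is increasing in $u_i$. Given $\|v\|_\infty\le1$, the out-degree equations therefore have a unique solution $u=F_1(v)+O(\epsilon)$. Given this $u$, the in-degree equations have a unique solution $v'=F_2(u)+O(\epsilon)$. Both depend continuously on $v$, and

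$$
\operatorname{osc}v'\le\tau^2\operatorname{osc}v+C\epsilon .
$$

Apply Brouwer's theorem on $\{v:v_{j_0}=0,\ \operatorname{osc}v\le C\epsilon/(1-\tau^2)\}$ to the map $v\mapsto v'-v'_{j_0}$. This gives $v'=v+a$ for a constant $a$. Both fits have total degree $m$, so $a=0$.

The score equations for the degree parameters are now solved. By concavity the solution is a maximizer, and its fitted probabilities are $\hat p_{ij}=w_{ij}\{1+O(\epsilon)\}$. Since $\sum_iw_{ii}=O(\Delta)$, the gradient formula follows.

For a unit vector $\lambda$ and $f=\lambda^\top Z-u\oplus v$,

$$
-\lambda^\top\nabla^2\ell^c_G\,\lambda=\min_{u,v}\sum_{i\ne j}\hat p_{ij}(1-\hat p_{ij})f_{ij}^2 .
$$

Normalize $\mu(u)=0$. Then

$$
\sum_i\mu_i\nu_if_{ii}^2\le C\frac{\Delta}{m}\{1+\mu(u^2)+\nu(v^2)\}\le C\frac{\Delta}{m}\{1+\pi(f^2)\}.
$$

So the diagonal can be restored, which proves the Hessian formula.

Finally, deleting $k$ edges changes $\mu$ and $\nu$ by $O(k/m)$ in total variation. By Lemma 2 it changes $\log K$ by $O(k/m)$ uniformly, and hence $\pi$ by $O(k/m)$ in total variation. This proves the claim for $mM$. For $mJ$, insert each of the two bounded residuals into the other's minimization problem. The claim for $Y$ is immediate. ∎

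### 6.2 Networks with given degrees

Fix a bi-degree sequence with $\Delta\le m^{1/5}$ and $m$ large. Give node $i$ a set of $d_i$ out-stubs and $b_i$ in-stubs, and extend $K$ and $h$ to pairs of stubs. The $m\times m$ matrix $P=(K_{st}/m)$ is doubly stochastic.

Let $\tilde Q$ be the law proportional to $\prod_sK_{s\sigma(s)}$ on bijections $\sigma$ from out-stubs to in-stubs. Every simple digraph with the given degrees corresponds to equally many bijections. Thus $Q=Q_\gamma$ is represented by $\tilde Q$ conditioned on having no loops or repeated edges.

A *switch* $\sigma\mapsto\sigma^{ss'}$ exchanges the partners of $s$ and $s'$. It replaces edges $(i,j),(k,l)$ by $(i,l),(k,j)$ and changes the weight by a bounded factor. Given $\sigma$ and $s$, all but at most $4\Delta^2$ choices of $s'$ produce two distinct new edges that are neither loops nor already present. The exceptions are the choices with $l=i$, with $k=j$, or with $(i,l)$ or $(k,j)$ present.

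**Lemma 4.** *(a) Condition on a partial matching of at most $m/2$ pairs. For an unmatched out-stub $s$ and a set $B$ of unmatched in-stubs,*

$$
c\,\frac{|B|-4\Delta^2}{m}\le Q\{\sigma(s)\in B\mid\cdot\}\le C\,\frac{|B|}{m}.
$$

*The same holds under $\tilde Q$, and with the two kinds of stubs exchanged.*

*(b) For a fixed array with $|f_{st}|\le1$, put $\bar f=m^{-1}\sum_sf_{s\sigma(s)}$ and $\pi(f)=m^{-2}\sum_{s,t}K_{st}f_{st}$. Then*

$$
E_Q\{\bar f-\pi(f)\}^2\le C\varepsilon^2,\qquad\varepsilon^2:=\frac{\Delta^2\log m}{m}.
$$

*Proof.* (a) A configuration with $\sigma(s)=t$ admits at least $m/2-4\Delta^2$ switches of $s$ with other unmatched stubs. Each resulting configuration arises at most once, because $s'$ is then the partner of $t$. This gives the upper bound.

A configuration with $\sigma(s)\notin B$ admits at least $|B|-4\Delta^2$ switches that move the partner of $s$ into $B$. Each result arises at most $m$ times. This gives the lower bound.

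(b) We use two classical inequalities. A doubly stochastic $m\times m$ matrix has permanent at least $m!/m^m\ge e^{-m}$ (Egorychev, 1981; Falikman, 1981). A zero-one matrix with all row sums $l$ has permanent at most $(l!)^{m/l}$ (Bregman, 1973).

For $|z|\le1$, normalize the rows of $(P_{st}e^{zf_{st}})$ to sum to one. Its entries are then at most $1/l$, where $l=\lfloor m/C\rfloor$. Each row is a convex combination of uniform distributions on $l$ points. By multilinearity, the permanent of the normalized matrix is at most

$$
\{(l!)^{1/l}/l\}^m\le e^{-m}m^C .
$$

Hoeffding's lemma bounds the product of the row normalizers, giving

$$
E_{\tilde Q}\,e^{zm\bar f}\le m^C\exp\{zm\,\pi(f)+mz^2/2\}. \tag{5}
$$

Call an out-stub defective if its edge is a loop or is repeated. Reveal the partners of the other out-stubs at the same node and apply (a). This shows that a given stub is defective with $\tilde Q$-probability at most $C\Delta^2/m$. With probability at least $1/2$, there are therefore at most $L=\lceil2C\Delta^2\rceil$ defective stubs.

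A suitable switch at a defective stub reduces their number, so at most $L$ switches reach a simple configuration. Each simple configuration is reached from at most $2m^{2L}$ configurations, with weight ratios at most $C^L$. Hence

$$
\tilde Q(\text{simple})\ge\exp(-C\Delta^2\log m).
$$

Together with (5), this gives, for $0<x\le2$,

$$
Q\{|\bar f-\pi(f)|>x\}\le\min\{1,\exp(C\Delta^2\log m-mx^2/8)\}.
$$

Integrating proves (b). ∎

**Lemma 5.** *$E_{Q_\gamma}Y=mM(\gamma)+O(\Delta^2\log m)$.*

*Proof.* Work with one coordinate of $Z$. Since $h-Z$ is additive and $\pi(h)=0$, we have $Y-mM=m\bar h$. We must show that $E\bar h=O(\varepsilon^2)$.

For a bounded function $\psi$ of an in-stub, put

$$
R(\psi)=\frac1m\sum_{s'}\frac{\psi(\sigma(s'))}{K_{s'\sigma(s')}} .
$$

By Lemma 4(b), $R(\psi)$ is within $O(\varepsilon)$ of $m^{-1}\sum_t\psi(t)$ in $L^2(Q)$.

Fix $s$. On the configurations for which both $\sigma$ and $\sigma^{ss'}$ are simple, the weight $Q(\sigma)/(K_{s\sigma(s)}K_{s'\sigma(s')})$ is invariant under the switch. The difference $\psi(\sigma(s))-\psi(\sigma(s'))$ changes sign. Let $H(\sigma)$ be bounded and change by $O(1/m)$ under any switch. Then

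$$
E\left[H\,\frac{\psi(\sigma(s))-\psi(\sigma(s'))}{K_{s\sigma(s)}K_{s'\sigma(s')}}\,\mathbf 1\{\sigma^{ss'}\text{ simple}\}\right]=O(1/m).
$$

Average over $s'$ and restore the at most $4\Delta^2$ excluded terms. This yields

$$
E\left[\frac{H}{K_{s\sigma(s)}}\big\{\psi(\sigma(s))R(1)-R(\psi)\big\}\right]=O(\Delta^2/m). \tag{6}
$$

Let $\psi_s(t)=K_{st}h_{st}$ and $R_s=R(\psi_s)$. By (4), $\|R_s\|_2=O(\varepsilon)$ and $\sum_sR_s=0$ identically.

Taking $H=1$ and $\psi=\psi_s$ in (6) gives

$$
E[h_{s\sigma(s)}R(1)]=E[R_s/K_{s\sigma(s)}]+O(\varepsilon^2).
$$

Next take $H=R_s$ and $\psi=K_{s\cdot}$. Both $R(1)$ and $R(K_{s\cdot})$ are within $O(\varepsilon)$ of one in $L^2$, so Cauchy–Schwarz gives

$$
E[R_s/K_{s\sigma(s)}]=ER_s+O(\varepsilon^2).
$$

Averaging these identities over $s$, we obtain $E[\bar hR(1)]=O(\varepsilon^2)$. Finally, $\|\bar h\|_2\,\|R(1)-1\|_2=O(\varepsilon^2)$, which proves the lemma. ∎

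### 6.3 Proof of Theorem 1

Let $U=Y(G)-mM(\gamma^*)$ and $J=J(\gamma^*)$. First fix any sequence of bi-degree sequences that satisfies (2) with $m\to\infty$.

The gradient of the log normalizing constant of $Q_\gamma$ is $E_{Q_\gamma}Y$. Integrating Lemma 5 from $\gamma^*$ to $\gamma^*+\lambda/\sqrt m$ gives

$$
\log E_{Q_{\gamma^*}}e^{\lambda^\top U/\sqrt m}=\tfrac12\lambda^\top J\lambda+O\Big(\frac{\Delta^2\log m}{\sqrt m}\Big)=\tfrac12\lambda^\top J\lambda+o(1).
$$

Since $cI_p\preceq J\preceq CI_p$, it follows that $(mJ)^{-1/2}U\to N(0,I_p)$ in distribution. The sequence was arbitrary, so the convergence is uniform over degree sequences satisfying (2). By Lemma 1 and regularity, it also holds unconditionally.

Let $G'\subseteq G$ omit $o_p(\sqrt m)$ edges. By Lemma 3, uniformly over bounded $\lambda$,

$$
m^{-1/2}\nabla\ell^c_{G'}(\gamma^*+\lambda/\sqrt m)=m^{-1/2}U-J\lambda+o_p(1),
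$$

and the Hessian at the same points is $-m\{J+o_p(1)\}$. The function $\ell^c_{G'}$ is concave. With probability tending to one it therefore has a unique maximizer, and

$$
\sqrt m(\hat\gamma-\gamma^*)=J^{-1}U/\sqrt m+o_p(1),\qquad\hat I/m=J+o_p(1).
$$

The theorem follows. ∎

### 6.4 Proof of Theorem 2

By Lemma 1 we may work under $Q_{\gamma^*}$, with degrees satisfying the hypotheses. We claim that, uniformly over nodes $v,w\in S$,

$$
Q(\text{there is no directed path from }v\text{ to }w)=o(m^{-1/2}). \tag{7}
$$

Explore forwards from $v$. Call the unmatched out-stubs of discovered nodes *active*, and at each step reveal the partner of one active stub. A step is a *collision* if the partner belongs to a node already discovered. It is a *gain* if it discovers a node of out-degree at least two. All out-degrees are positive, so the number of active stubs is at least one plus the number of gains minus the number of collisions.

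Put $k_1=\lceil m^{1/7}\log^2m\rceil$ and $k_2=\lceil m^{13/20}\rceil$. By Lemma 4(a), at each step $k\le k_2$:

- a gain has conditional probability at least $cm^{-1/7}$;
- a collision has conditional probability at most $Ck\Delta/m=O(m^{-3/20})=o(m^{-1/7})$.

The probability of any collision in the first $k_1$ steps is at most

$$
Ck_1^2\Delta/m=O(m^{-18/35}\log^4m)=o(m^{-1/2}).
$$

For $k_1\le k\le k_2$, compare the two counts with binomial variables, continuing with independent coins if the exploration stops. Chernoff's bound shows that gains exceed collisions by at least $ckm^{-1/7}$ at every such $k$, except with probability

$$
\sum_{k\ge k_1}2\exp(-ckm^{-1/7})=o(m^{-1}).
$$

Thus, except with probability $o(m^{-1/2})$, the exploration lasts $k_2$ steps and ends with at least $cm^{71/140}$ active stubs.

Now explore backwards from $w$. If this meets a node found in the forward stage, a path exists. Otherwise the same estimates apply, since only $O(k_2)=o(m^{6/7})$ nodes have been used. They leave at least $cm^{71/140}$ active in-stubs, and the forward active stubs are still unmatched.

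Reveal the partners of $\lceil cm^{71/140}\rceil$ forward active stubs in turn. By Lemma 4(a), the probability that all of them miss the backward active stubs is at most

$$
(1-cm^{-69/140})^{cm^{71/140}}\le\exp(-cm^{1/70}).
$$

This proves (7).

Fix $v$. By (7), the expected number of edges with an endpoint outside the strong component of $v$ is at most

$$
\sum_w(d_w+b_w)\,o(m^{-1/2})=o(\sqrt m).
$$

This component therefore omits $o_p(\sqrt m)$ edges, and also $o_p(\sqrt m)$ of the at least $m^{6/7}$ nodes. So it is the largest with probability tending to one, and Theorem 1 applies. ∎

### 6.5 Proof of Theorem 3

From now on Condition B holds, and constants may depend on the model. Put $\Pi_n=n^{-1}\sum_{(i,j)\in G}\delta_{(X_i,X_j)}$.

**Lemma 6.** *Suppose that $\Pi_n\to\Pi=r\kappa\,\omega\otimes\omega$ weakly in probability, where $r$ is positive and continuous. Then $G$ is regular, $L_r$ has a unique maximizer $\gamma_r$, and*

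$$
\hat\gamma\xrightarrow{p}\gamma_r,\qquad\hat I/n\xrightarrow{p}-\nabla^2L_r(\gamma_r).
$$

*Proof.* Let $|\Pi|$ be the total mass of $\Pi$, and let $\mu,\nu$ be its normalized marginals. Define $K^\infty_\gamma$, $M_\infty$ and $J_\infty$ from these marginals and $g$ as in Section 6.1.

The supremum in $L_r$ is attained when $e^\eta\,\omega\otimes\omega=|\Pi|K_\gamma^\infty\,\mu\otimes\nu$, because this measure has the marginals of $\Pi$. Hence

$$
\nabla L_r=\Pi(g)-|\Pi|M_\infty,\qquad-\nabla^2L_r=|\Pi|J_\infty .
$$

The last matrix is positive definite, since no $\lambda^\top g$ is additive and $\omega$ has full support.

Next, $r\kappa\eta-e^\eta\le C-c|\eta|$. The contrast

$$
\eta(x,y)+\eta(x',y')-\eta(x,y')-\eta(x',y)
$$

is linear in $\gamma$, is free of $u$ and $v$, and has nonzero $L^1$ norm when $\gamma\ne0$. Thus $\|\eta\|_{L^1}\ge c|\gamma|$, and $L_r(\gamma)\to-\infty$ as $|\gamma|\to\infty$. So $\gamma_r$ exists and is unique.

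By weak convergence and uniform continuity, the row and column integrals of $K^\infty_\gamma$ under the empirical marginals tend to one uniformly. Lemma 2 then gives

$$
K_{\gamma,ij}=K_\gamma^\infty(X_i,X_j)\,e^{o_p(1)}
$$

uniformly in $i,j$. Therefore $M\to M_\infty$ in probability. Since their derivatives are uniformly Lipschitz on compact sets, both $M$ and $J$ converge locally uniformly.

We have $m/n\to|\Pi|$ in probability and $\Delta=O_p(\log n)$. Also $K_0=1$ and $J(0)\to J_\infty(0)\succ0$, which gives (2). By Lemma 3, the first two derivatives of $\ell_G^c/n$ converge locally uniformly to those of $L_r$. Concavity completes the proof. ∎

We use the standard local convergence of inhomogeneous random graphs (Bollobás, Janson and Riordan, 2007; van der Hofstad, 2024, Chapter 3). Given an edge between nodes of types $x$ and $y$, its radius-$k$ neighbourhood is a tree with probability tending to one. Its two sides converge to independent copies $T_x,T'_y$ of the branching tree, cut at depth $k$. The neighbourhoods of two edges with distinct endpoints are asymptotically independent.

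By Chebyshev's inequality, a local rule therefore satisfies $\Pi_n\to r\kappa\,\omega\otimes\omega$, with

$$
r(x,y)=E\,\phi(T_x,T'_y). \tag{8}
$$

The analogous law of large numbers holds for nodes. The law of the shape of $T_x$ up to depth $k$ is continuous in $x$ in total variation, and it charges every finite tree of depth at most $k$. Hence $r$ is continuous and positive for a nontrivial rule, and Lemma 6 applies.

*Part (a).* For a rectangular rule, $r(x,y)=E\phi_1(T_x)\,E\phi_2(T'_y)$. Apply (3) with $\delta=0$.

*Part (b).* In a block model every function on $\mathcal X^2$ is an additive function plus $g^\top\delta$, for a unique $\delta$. By (3), $\gamma_r=\gamma^*$ exactly when the matrix $r$ has rank one. We show in three steps that almost surely it does not.

*Step 1: a nonzero minor for auxiliary trees.* Define

$$
D(T_1,T_2,T_3,T_4)=\phi(T_1,T_2)\phi(T_3,T_4)-\phi(T_1,T_4)\phi(T_3,T_2).
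$$

If $D\equiv0$, the set $\{\phi=1\}$ is a Cartesian product and the rule is rectangular. So we may choose trees $U_1,\dots,U_4$ with $D\ne0$ whose total number of edges, $N$, is as small as possible.

Use the nodes of these four trees as types, and give each of their edges $e$ a weight $z_e>0$. Consider the following branching process. For each edge $e$ joining a node $a$ to its child $a'$, a particle of type $a$ has a Poisson$(z_e)$ number of children of type $a'$, attached with the orientation of $e$. Let $\tilde T_1,\dots,\tilde T_4$ be independent trees grown from the four root types.

Put $z_e=ty_e$ and let $t\downarrow0$. Outcomes with fewer than $N$ edges have $D=0$, by minimality. Outcomes with more than $N$ edges have total probability $O(t^{N+1})$. A typed outcome with $n_e$ copies of each edge $e$ has probability $c\prod_ez_e^{n_e}\{1+O(t)\}$, where $c>0$ depends on the outcome. Hence

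$$
E\,D(\tilde T_1,\dots,\tilde T_4)=t^N\mathcal P(y)+O(t^{N+1})
$$

for a polynomial $\mathcal P$. The only outcome with every $n_e=1$ is $(U_1,\dots,U_4)$ itself, so the coefficient of $\prod_ey_e$ in $\mathcal P$ is nonzero. We can therefore fix positive weights for which $ED\ne0$.

*Step 2: realization in a block model.* Let $R_0$ be the number of types in Step 1. For $R\ge R_0$, add $R-R_0$ further types, of depth zero. For small $\epsilon>0$, take $\omega_a$ proportional to $\epsilon^{-\operatorname{depth}(a)}$.

Set every entry of $\kappa$ to $\epsilon$. Then, for each edge $e$ joining $a$ to its child $a'$, add $z_e/\omega_{a'}$ to the entry corresponding to the orientation of $e$. A node of type $a$ now has neighbours of type $a'$, in that orientation, with intensity $z_e+O(\epsilon)$. The intensity in the reverse direction is $z_e\omega_a/\omega_{a'}+O(\epsilon)=O(\epsilon)$. All other intensities are also $O(\epsilon)$.

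As $\epsilon\to0$, the depth-$k$ trees at the four root types $o_1,\dots,o_4$ therefore converge in total variation to $\tilde T_1,\dots,\tilde T_4$. By (8), for small $\epsilon$,

$$
r(o_1,o_2)\,r(o_3,o_4)-r(o_1,o_4)\,r(o_3,o_2)\ne0. \tag{9}
$$

*Step 3: almost every model.* The probability of a typed tree of depth at most $k$ is an entire function of $(\omega,\kappa)$. On any compact set of complex parameters, its modulus is at most $C^{|T|}$ times its value at a fixed positive parameter, where $|T|$ is the number of nodes. A Poisson branching tree of bounded depth has $E\,C^{|T|}<\infty$ for every $C$. So the series (8) is analytic in $(\omega,\kappa)$.

The minor in (9) is thus real analytic on the connected parameter space and is not identically zero. Its zero set has Lebesgue measure zero. ∎

### 6.6 Proof of Theorem 4

Under Condition B we have the following two published results.

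- The largest strong component has $n\int\rho^-\rho^+\,d\omega+o_p(n)$ nodes, and the integral is positive when the spectral radius exceeds one (Cao and Olvera-Cravioto, 2020; Theorem 3.9 and Remark 3.10 of the arXiv version).
- The largest weak component has $n\int(1-q)\,d\omega+o_p(n)$ nodes. This is Theorem 3.1 of Bollobás, Janson and Riordan (2007), for the kernel $\kappa(x,y)+\kappa(y,x)$.

The branching equations, such as

$$
-\log\{1-\rho^+(x)\}=\int\kappa(x,y)\rho^+(y)\,\omega(dy), \tag{10}
$$

show that $\rho^+$, $\rho^-$ and $1-q$ are continuous and everywhere positive.

*Part (a).* Let $V_k$ be the set of nodes having both an incoming and an outgoing directed walk of length $k$. This is a local rule. With probability tending to one,

$$
\text{largest strong component}\ \subseteq\ \text{core}\ \subseteq\ V_k .
$$

By local convergence, $|V_k|/n$ tends in probability to a constant, and these constants decrease to $\int\rho^-\rho^+\,d\omega$ as $k\to\infty$. So the three node sets differ by an arbitrarily small fraction of $n$ when $k$ is large. The sum of squared degrees in $A$ is $O_p(n)$, so Cauchy–Schwarz gives the same conclusion for their edge sets.

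As $k\to\infty$, the probability (8) for $V_k$ decreases to the probability that $T_x$ has an infinite incoming path and $T'_y$ has an infinite outgoing path. Hence both the core and the strong component satisfy Lemma 6 with $r(x,y)=\rho^-(x)\rho^+(y)$. In particular, the core is regular.

By (10), the number of edges of the core minus its number of nodes is

$$
n\int\rho^-\{-\log(1-\rho^+)-\rho^+\}\,d\omega+o_p(n),
$$

and the integral is positive. Since $\Delta=O_p(\log n)$, with probability tending to one at least $m^{6/7}$ nodes of the core have out-degree at least two, and likewise for in-degree. Theorem 2 now gives valid Wald inference.

By (3), $\gamma_r=\gamma^*$, and the fitted limiting measure is $\Pi$ itself. Lemma 6 then gives the formula for $\mathcal I$.

*Part (b).* Repeat the approximation with $V_k$ the set of nodes whose weak component has at least $k$ nodes. The probability (8) now decreases to the probability that at least one of $T_x,T_y'$ is infinite, which is $1-q(x)q(y)$. Lemma 6 completes the proof. ∎
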